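# Optimal Selection and Aggregation of Conditional Generative Models in Unknown Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional generative models are often used in a loop, where each response influences the next input. Suppose that we have $n$ recorded interactions of length $H$ and $M$ candidate generators, the best of which is at total variation distance $a$ from the recorded process. For ordinary distributions, the optimal error is $3a$ if a candidate must be selected and $2a$ if any output is allowed. We show that no constant factor is achievable when the mechanism producing the inputs is unknown, and we determine the sharp replacement. With $K=(2H-1)\tanh\{\ln(1/a)/(4H-2)\}$, the optimal factors are asymptotically $1+K$ for aggregation and $1+2K$ for selection as $a\to0$, uniformly in $H$. For fixed $H$, the best constants are exactly $2H$ and $4H-1$. For unrestricted $H$, the optimal errors are $(1/2+o(1))\,a\ln(1/a)$ and $(1+o(1))\,a\ln(1/a)$. Our procedures do not require knowledge of $a$, and their statistical error has the optimal order $\sqrt{\ln M/n}$, with no dependence on $H$.

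**Keywords:** conditional generative model, hypothesis selection, imitation learning, total variation, martingale transform

## 1 Introduction

Generative models increasingly take part in extended interactions. A dialogue model answers a user who then replies, and a controller chooses an action that changes its next observation. In each case the model specifies the conditional distribution of a response given the history. The inputs come from an environment that the practitioner often can neither describe nor simulate.

When several imperfect models are available, it is natural to use recorded interactions to choose among them or combine them. Total variation is a natural criterion for this task, since it equals the largest difference in expected reward over all rewards with values in $[0,1]$. For ordinary distributions, this is the hypothesis selection problem, whose optimal approximation factors are 3 for selection and 2 for aggregation (Yatracos, 1985; Bousquet et al., 2019).

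The classical procedures compare empirical frequencies with probabilities computed under each candidate. These probabilities are unavailable when the environment is unknown, which is the setting of offline imitation learning. Foster et al. (2024) showed that the horizon need not enter the error if one candidate is correct, and left the trade-off between misspecification and horizon for future work. Rohatgi et al. (2025) obtained a constant approximation factor in Hellinger distance. In total variation, however, their result turns an approximation error $a$ into an error of order $\sqrt a$. To our knowledge, it has remained open whether a constant factor is possible in total variation, and what the best guarantee is otherwise.

In this paper, we settle both questions. We construct an aggregation method, SeqAgg, and a selection method, SeqSel, and prove oracle inequalities for them (Theorem 1). We then prove lower bounds with matching leading constants (Theorem 2), and deduce the minimax error (Theorem 3). The optimal large-sample errors as $a\to0$ are as follows.

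| Setting | Aggregation | Selection |
|---|---|---|
| Ordinary distributions (earlier work) | $2a$ | $3a$ |
| Unknown environment, fixed $H$ | $2Ha$ | $(4H-1)a$ |
| Unknown environment, unrestricted $H$ | $\frac12a\ln(1/a)$ | $a\ln(1/a)$ |

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 constructs the methods, Section 5 gives the theory, and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

## 2 Related Work

### 2.1 Hypothesis Selection

The minimum distance estimator attains the factor 3 (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet et al. (2019) proved that this is optimal for selection, and used a minimax argument to attain the factor 2 with unrestricted outputs. The factor 2 is optimal by Chan et al. (2014). Bousquet et al. (2021) attained it with nearly optimal sample size, and Kale et al. (2026) and Aamand et al. (2026) give statistically optimal and efficient algorithms.

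These works assume that the full law of an observation under each candidate is accessible. From their lower bounds we borrow the device of hiding a perturbation in a domain too large for the sample to contain repetitions.

### 2.2 Imitation Learning under Misspecification

Errors made at individual steps can accumulate over the horizon (Ross and Bagnell, 2010), and knowledge of the environment can improve rates in correctly specified tabular problems (Rajaraman et al., 2020). The closest work to ours is that of Rohatgi et al. (2025). They apply the $\rho$-estimator of Baraud et al. (2017), using the fact that the environment cancels from likelihood ratios.

One component of our tests is a bounded likelihood-ratio statistic of that kind. The other is a sum of advantages, as in the performance difference identity of Kakade and Langford (2002) and the moment matching framework of Swamy et al. (2021).

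### 2.3 Martingale Transforms and Online Aggregation

Martingale transforms are unbounded on $L^1$, but transforms of bounded martingales have exponential tails (Burkholder, 1966, 1984). We use Burkholder's method of special functions to prove a finite-length tail bound. Our lower bound adapts the classical double-or-nothing example from that literature. A related comparison, linear in the horizon, holds between adapted and ordinary total variation (Acciaio et al., 2025). Our aggregation step follows the approachability principle of Blackwell (1956), with multiplicative weights and an online-to-batch conversion (see Cesa-Bianchi and Lugosi, 2006).

## 3 Problem Setting and the Total Variation Criterion

Let $\mathcal X$ and $\mathcal Y$ be finite input and response spaces. Their sizes do not enter our upper bounds. A trajectory is a sequence $\tau=(x_1,y_1,\ldots,x_H,y_H)$. A *generator* $\pi$ specifies the distribution of $y_h$ given every possible preceding sequence, and an *environment* $\mu$ does the same for $x_h$. We write
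$$
\pi(\tau)=\prod_{h=1}^H\pi(y_h\mid x_1,y_1,\ldots,x_h),\qquad
\mu(\tau)=\prod_{h=1}^H\mu(x_h\mid x_1,y_1,\ldots,y_{h-1}).
$$
Their interaction has law $P_{\pi,\mu}(\tau)=\pi(\tau)\mu(\tau)$. By the chain rule, every law on trajectories has this form.

We observe $n$ independent trajectories from $P_*=P_{\pi_*,\mu_*}$, where both $\pi_*$ and $\mu_*$ are unknown. Expectation under $P_*$ is denoted by $\mathbb E_*$. We are given known candidates $\pi_1,\ldots,\pi_M$, with $M\ge2$. The loss of a generator and the approximation error are
$$
L(\pi)=\mathrm{TV}(P_*,P_{\pi,\mu_*}),\qquad a=\min_{m\in[M]}L(\pi_m),
$$
where $\mathrm{TV}(P,Q)=\frac12\sum_\tau|P(\tau)-Q(\tau)|$ and $[M]=\{1,\ldots,M\}$. An *aggregation procedure* may return any generator. A *selection procedure* must return a candidate. Both may be randomised.

Throughout, we put
$$
T=2H-1,\qquad \Gamma(\ell)=T\tanh\Big(\frac{\ell}{2T}\Big),\qquad K_H(a)=\Gamma\big(\ln(1/a)\big),
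$$
with $K_H(0)=T$. On $[0,\infty)$, the function $\Gamma$ is increasing, concave and $1/2$-Lipschitz, and it has the order of $\min\{T,\ell\}$. The letter $C$ denotes absolute constants.

## 4 Selection and Aggregation Methodology

This section introduces a discrepancy and a class of tests, neither of which depends on the environment, and then combines them.

### 4.1 An Observable Discrepancy

For two generators, define
$$
g_{\pi,\pi'}(\tau)=\{1-\pi'(\tau)/\pi(\tau)\}_+,
$$
with value zero when $\pi(\tau)=0$. Since $\pi'\ge(1-g_{\pi,\pi'})\pi$ pointwise,
$$
\min\{P_*,P_{\pi',\mu_*}\}\ge\min\{P_*,P_{\pi,\mu_*}\}-g_{\pi,\pi'}P_*.
$$
Summing over trajectories gives
$$
L(\pi')\le L(\pi)+\mathbb E_*g_{\pi,\pi'}.\tag{1}
$$

Let $\nu$ be a finitely supported distribution on generators, not necessarily on the candidates. Its mixture $\pi_\nu(\tau)=\mathbb E_{\pi\sim\nu}\pi(\tau)$ is again a generator. At each step it averages the components, with weights proportional to $\nu(\pi)$ times the probability that $\pi$ assigns to the preceding responses. Define the $[0,1]$-valued functions
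$$
G_{m,1}^\nu=\mathbb E_{\pi\sim\nu}\,g_{\pi_m,\pi},\qquad G_{m,2}^\nu=\mathbb E_{\pi\sim\nu}\,g_{\pi,\pi_m}.
$$
By (1) and the convexity of total variation, for all $m,m'\in[M]$,
$$
L(\pi_\nu)\le L(\pi_m)+\mathbb E_*G_{m,1}^\nu,\qquad
L(\pi_{m'})\le L(\pi_m)+\mathbb E_*G_{m,1}^\nu+\mathbb E_*G_{m',2}^\nu.\tag{2}
$$

### 4.2 Tests That Are Valid in Every Environment

**Definition 1.** For a generator $\pi$ and $B\ge1$, let $\mathcal F(\pi,B)$ be the set of functions $f$ from trajectories to $[-B,B]$ such that:

1. $\mathbb E_{P_{\pi,\mu}}f\le0$ for every environment $\mu$;
2. $f(\tau)-f(\tau')\le B$ whenever $\tau$ and $\tau'$ have the same first input.

This set is convex. The laws $P_*$ and $P_{\pi,\mu_*}$ agree on $x_1$. We may therefore subtract from $f$ its minimum given $x_1$ without changing the difference of its two expectations. This yields
$$
\mathbb E_*f\le B\,L(\pi),\qquad f\in\mathcal F(\pi,B).\tag{3}
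$$
The following result shows that tests of small range detect nearly all of a total variation distance.

**Proposition 1.** *Let $P=P_{\pi',\mu'}$ and $Q=P_{\pi,\mu'}$. Suppose that either $(B,\eta)=(T,0)$, or $(B,\eta)=(\Gamma(\ell)+9,\,6e^{-\ell})$ for some $\ell>0$. Then there is $f\in\mathcal F(\pi,B)$ with*
$$
\mathbb E_Pf\ge\mathrm{TV}(P,Q)-\eta,\qquad \mathbb E_Qf^2\le7.
$$

The proof is in Section B of the Supplementary Material. The second-moment bound is what removes the horizon from the statistical error.

### 4.3 SeqAgg and SeqSel

Fix $\delta\in(0,1/2]$ and set
$$
\beta=\sqrt{\ln(M/\delta)/n},\qquad J=\lceil\ln(1/\beta)\rceil,\qquad n_1=\lceil n/2\rceil.
$$
Choose an absolute constant $\beta_0\le1/10$ such that $16\beta(J+23)^2\le1$ whenever $\beta\le\beta_0$. If $\beta>\beta_0$, both methods return $\pi_1$.

Otherwise, we use the levels $k\in[J]$, with
$$
B_k=\Gamma(k)+9,\qquad \eta_k=6e^{-k},\qquad w_k=2^{k-J-1}/(4M).
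$$
If $T\le J+23$, we add a level $k=0$ with $B_0=T$, $\eta_0=0$ and $w_0=1/(4M)$. At every level, put
$$
\rho_k=16\beta B_k^2\le1,\qquad \zeta_k=2\eta_k+116\beta.
$$

Each index $i=(m,s,k)$, where $m\in[M]$ and $s\in\{1,2\}$, carries a weight $\lambda_i$. Initially $\lambda_i=w_k$, so the weights sum to at most one. For $t=1,\ldots,n_1$, we perform two steps.

1. Choose $\nu_t$ and tests $f_{i,t}\in\mathcal F(\pi_m,B_k)$ such that the functions $X_{i,t}=G_{m,s}^{\nu_t}-(1+\rho_k)f_{i,t}$ satisfy
$$
\sum_i\frac{\lambda_ie^{-\beta\zeta_k}}{1-\beta X_{i,t}(\tau)}\le\sum_i\lambda_i\quad\text{for every }\tau.\tag{4}
$$
2. Read the trajectory $\tau_t$, and multiply each $\lambda_i$ by $e^{-\beta\zeta_k}/\{1-\beta X_{i,t}(\tau_t)\}$.

Section C shows that (4) is always feasible. Let $\bar\nu=n_1^{-1}\sum_t\nu_t$. **SeqAgg** returns $\widehat\pi=\pi_{\bar\nu}$. **SeqSel** returns $\pi_{\widehat m}$, where $\widehat m$ minimises the average of $G_{m,2}^{\bar\nu}$ over the remaining $n-n_1$ trajectories.

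## 5 Theoretical Results

We first give the guarantees for the two methods, then the lower bounds, and finally the resulting minimax statements.

### 5.1 Oracle Inequalities

**Theorem 1.** *Let $\bar K=\min\{2H-1,\ K_H(a)+24\}$. With probability at least $1-\delta$,*
$$
L(\widehat\pi)\le(1+\bar K)\,a+C\sqrt{\frac{\ln(M/\delta)}{n}},\qquad
L(\pi_{\widehat m})\le(1+2\bar K)\,a+C\sqrt{\frac{\ln(M/\delta)}{n}}.
$$

Theorem 1 gives the factors $2H$ and $4H-1$. When $H=1$, these are the classical factors 2 and 3, now with an unknown covariate distribution. Since $K_H(a)\le\frac12\ln(1/a)$, the theorem also improves the horizon-free approximation term from order $\sqrt a$ to order $a\ln(e/a)$. Its proof is in Section C.

### 5.2 Lower Bounds

In the remainder of this section, $a$ denotes an upper bound on the approximation error.

**Theorem 2.** *Let $H,n\ge1$ and $\ell=\ln(1/a)\ge12$, and put $\chi=(9+\ln\ell)/\ell$. There are a finite input space, a binary response space and two candidates with the following property. For every aggregation procedure, some $(\pi_*,\mu_*)$ satisfies $\min_mL(\pi_m)\le a$ and makes the loss of the output at least*
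$$
(1-\chi)\{1+K_H(a)\}\,a
$$
*with probability at least $1/3$. For selection procedures, the same holds with $1+2K_H(a)$ in place of $1+K_H(a)$.*

The input space grows with $n$, as it must, because on a fixed space one could eventually learn $\pi_*$. The environments in the construction are fully observed and are deterministic after the first input. The proof is in Section D.

If the environment can be simulated, the classical minimum distance rule attains the factor 3. Indeed, its test sets $\{\tau:\pi_m(\tau)>\pi_{m'}(\tau)\}$ are known, and their probabilities can be estimated by running the candidates. Theorem 2 therefore gives an unbounded separation between offline learning and learning with a simulator, even when no further queries to $\pi_*$ are allowed.

### 5.3 Minimax Optimality

Let $R_1(H,a,M,n)$ be the infimum of the numbers $r$ with the following property: for all finite spaces and all $M$ candidates, some aggregation procedure has loss at most $r$ with probability at least $3/4$ whenever $\min_mL(\pi_m)\le a$. Define $R_2$ in the same way for selection.

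**Theorem 3.** *For $d\in\{1,2\}$, uniformly in $H,n\ge1$, $M\ge2$ and $a\in(0,1]$,*
$$
R_d(H,a,M,n)\asymp\min\Big\{1,\ a\min\{H,\ln(e/a)\}+\sqrt{\ln M/n}\Big\}.
$$
*Moreover,*
$$
\lim_{a\to0}\ \sup_{H\ge1,\,M\ge2}\left|\frac{\lim_{n\to\infty}R_d(H,a,M,n)}{\{1+dK_H(a)\}\,a}-1\right|=0.
$$

For fixed $H$, we have $K_H(a)\to2H-1$ as $a\to0$. Hence neither $2H$ nor $4H-1$ can be replaced by a smaller constant. For fixed $a$, the quantity $K_H(a)$ increases to $\frac12\ln(1/a)$ as $H\to\infty$, which gives the last row of the table in Section 1. The proof is in Section E.

## 6 Discussion

We have determined the statistical cost of selecting or aggregating misspecified generators without access to their environment. In total variation, the approximation factor grows linearly with the horizon and then levels off at a multiple of $\ln(1/a)$. A hyperbolic tangent describes the transition.

Two questions remain. The first is computational. Our methods use the candidates' conditional probabilities and solve a convex feasibility problem with one constraint per trajectory, so we make no claim of efficiency. The second is to determine how many simulated interactions are needed to recover the classical factors.

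# Supplementary Material

We number the symbols of a trajectory by steps $0,1,\ldots,T$. Step $0$ is $x_1$, odd steps are responses, and the remaining even steps are inputs.

## A A Finite-Length Martingale Inequality

**Lemma 1.** *Let $Z_0,\ldots,Z_T$ be a martingale with values in $[0,1]$, and let $W_j=\sum_{i=1}^j(-1)^{i+1}(Z_i-Z_{i-1})$. For every $\ell>0$,*
$$
\Pr\Big\{\max_j|W_j|\ge\Gamma(\ell)+3\Big\}\le2e^{-\ell}.
$$

*Proof.* Put
$$
v=\tanh\frac{\ell}{2T},\qquad \kappa=\frac2{1-v^2},\qquad \theta=\kappa v-\frac\ell T,\qquad z_*=\frac{1+v}2.
$$
The function $s\mapsto\kappa s-2\operatorname{artanh}s$ is increasing on $[-v,v]$. It vanishes at $0$ and equals $\theta$ at $v$, so $\theta\ge0$. Define
$$
U(z)=\begin{cases}z,&0\le z\le z_*,\\ (1-z)e^{\kappa(2z-1)-\theta},&z_*\le z\le1.\end{cases}
$$
At $z_*$, both pieces have value $z_*$ and derivative $1$. The second derivative of the second piece has the sign of $\kappa(1-z)-1$, which is negative because $\kappa(1-z_*)=1/(1+v)$. Thus $U$ is concave. Since $U(1/2)=1/2$ and $U(1)=0$, it follows that $z(1-z)\le U(z)\le z$.

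We claim that
$$
U(1-z)\,e^{\kappa(2z-1)-\theta}\le U(z),\qquad z\in[0,1].\tag{5}
$$
For $z\ge z_*$, this is an equality. For $z\le1-z_*$, the left side is $ze^{-2\theta}\le z$. In between, $s=2z-1$ lies in $[-v,v]$, and (5) reads $\kappa s-2\operatorname{artanh}s\le\theta$.

Let $Y_j=Z_j$ for even $j$ and $Y_j=1-Z_j$ for odd $j$, and set
$$
\Phi_j=e^{\kappa(W_j-Y_j)-\theta j}\,U(Y_j).
$$
Given the past up to time $j$, the variable $Y'=1-Y_{j+1}$ has mean $Y_j$. Also $W_{j+1}-W_j=Y'-Y_j$. By (5),
$$
\Phi_{j+1}=e^{\kappa(W_j-Y_j)-\theta j}\,U(1-Y')\,e^{\kappa(2Y'-1)-\theta}\le e^{\kappa(W_j-Y_j)-\theta j}\,U(Y').
$$
Jensen's inequality shows that $\Phi$ is a nonnegative supermartingale, and $\Phi_0\le1$.

Let $\sigma$ be the first time that $W_j\ge vT+1$, with $\sigma=\infty$ if there is none. On $\{\sigma\le T\}$,
$$
\Phi_\sigma\ge e^{(\kappa v-\theta)T}Z_\sigma(1-Z_\sigma)=e^\ell Z_\sigma(1-Z_\sigma).
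$$
Optional stopping gives $\mathbb E[Z_\sigma(1-Z_\sigma);\sigma\le T]\le e^{-\ell}$.

The increments of $W$ are at most one, so $W_\sigma<vT+2$. To reach $vT+3$, the martingale $W$ must subsequently rise by at least one. The processes $W$ and $Z$ have the same squared increments. By Kolmogorov's inequality, the conditional probability of this rise is therefore at most the conditional variance of $Z_T$, which is at most $Z_\sigma(1-Z_\sigma)$. Hence $\Pr\{\max_jW_j\ge vT+3\}\le e^{-\ell}$. Applying the same argument to $1-Z$ bounds the lower tail. ∎

## B Proof of Proposition 1

Write $D=\mathrm{TV}(P,Q)$ and $A=\{\tau:P(\tau)>Q(\tau)\}$. Let $Z_j(\tau)$ be the probability of $A$ when the prefix of $\tau$ through step $j$ is continued using $\pi$ and $\mu'$. This is defined for every prefix. Under $Q$, the process $Z$ is a martingale with $Z_T=1_A$. Define $W$ as in Lemma 1, and let
$$
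N_j=\sum_{i\le j,\ i\text{ odd}}(Z_i-Z_{i-1})=\frac{W_j+Z_j-Z_0}{2}.
$$
The odd increments of $Z$ are conditionally centred under $\pi$, whatever the environment. The even increments are conditionally centred under $\mu'$, whatever the generator. Moreover, $P$ and $Q$ agree on $x_1$. For every stopping time $\sigma\le T$, we therefore have
$$
\mathbb E_{P_{\pi,\mu}}N_\sigma=0\ \text{ for all }\mu,\qquad \mathbb E_PN_\sigma=\mathbb E_PZ_\sigma-Q(A),\qquad \mathbb E_QN_\sigma^2\le\tfrac14.\tag{6}
$$
The last bound uses the orthogonality of martingale increments.

**The case $(B,\eta)=(T,0)$.** Take $f=N_T$. Then $\mathbb E_Pf=D$ and $|f|\le H\le T$. Given $x_1$, the first summand of $f$ lies in an interval of length one, and each of the other $H-1$ summands lies in $[-1,1]$. The oscillation of $f$ is thus at most $2H-1$. The remaining properties follow from (6).

**The case $(B,\eta)=(\Gamma(\ell)+9,6e^{-\ell})$.** Let $E$ be the event that $|W_j|\ge\Gamma(\ell)+3$ for some $j$. Let $\sigma$ be the first such $j$, or $T$ if there is none. Then $|W_\sigma|\le\Gamma(\ell)+4$. Hence $|N_\sigma|\le(\Gamma(\ell)+5)/2$, and the oscillation of $N_\sigma$ given $x_1$ is at most $\Gamma(\ell)+9/2$. Since $Z_\sigma\ge1_A-1_E$, (6) gives
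$$
\mathbb E_PN_\sigma\ge D-P(E).
$$

Lemma 1 bounds $Q(E)$ rather than $P(E)$, so we add a correction. Define
$$
\psi(\tau)=\frac{\pi'(\tau)-\pi(\tau)}{\pi'(\tau)+\pi(\tau)}\in[-1,1],
$$
with $0/0=0$ here and below. For any environment $\mu$, write $p=P_{\pi',\mu}$ and $q=P_{\pi,\mu}$. Since $\sum_\tau(p+q)\psi=\sum_\tau(p-q)=0$,
$$
\mathbb E_p\psi=-\mathbb E_q\psi=\frac12\sum_\tau\frac{(p-q)^2}{p+q}.
$$
In particular, $\mathbb E_q\psi\le0$. Each summand is nonnegative and at least $p-3q$, so taking $\mu=\mu'$ gives $2\mathbb E_P\psi\ge P(E)-3Q(E)$.

It follows that $f=N_\sigma+2\psi$ belongs to $\mathcal F(\pi,\Gamma(\ell)+9)$. By Lemma 1 and (6),
$$
\mathbb E_Pf\ge D-3Q(E)\ge D-6e^{-\ell},\qquad \mathbb E_Qf^2\le(1/2+2)^2\le7.\qquad∎
$$

## C Proof of Theorem 1

We may assume that $\beta\le\beta_0$, since otherwise the theorem holds with $C\ge1/\beta_0$.

### C.1 Feasibility

We use the following theorem of Fan et al. (1957). Let $\varphi_\tau$ be finitely many real convex functions on a convex set. If, for every probability vector $P$, the function $\sum_\tau P(\tau)\varphi_\tau$ is negative somewhere, then there is a point at which all the $\varphi_\tau$ are negative.

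Let $\varphi_\tau$ be the left side of (4) minus its right side, and drop the index $t$. Each $X_i$ is affine in $(\nu,(f_i)_i)$ and satisfies $\beta|X_i|\le3\beta B_k\le1/2$. Hence $\varphi_\tau$ is convex.

Fix a law $P$ and factor it as $P_{\pi',\mu'}$. Take $\nu$ to be the point mass at $\pi'$. For $i=(m,s,k)$, put $Q=P_{\pi_m,\mu'}$ and $D=\mathrm{TV}(P,Q)$. Then
$$
\mathbb E_PG_{m,1}^\nu=\sum_{\tau:\,P<Q}\frac PQ(Q-P)\le D,\qquad \mathbb E_PG_{m,2}^\nu=\sum_\tau(P-Q)_+=D.
$$
Choose $f_i$ by Proposition 1. Since $\mathbb E_Pf_i^2\le7+B_k^2D$ and $\rho_k\le1$,
$$
\mathbb E_PX_i\le-\rho_kD+2\eta_k,\qquad \mathbb E_PX_i^2\le2+8\,\mathbb E_Pf_i^2\le58+8B_k^2D.
$$
For $x\le1/2$, we have $(1-x)^{-1}\le1+x+2x^2$. The terms involving $D$ cancel by the choice of $\rho_k$, leaving
$$
\mathbb E_P\frac1{1-\beta X_i}\le1+2\beta\eta_k+116\beta^2<e^{\beta\zeta_k}.
$$
This holds for every $i$, so $\sum_\tau P(\tau)\varphi_\tau<0$. Hence (4) is feasible.

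### C.2 From Observed to Expected Discrepancies

By (4), the weights always sum to at most one. For every $i=(m,s,k)$, this implies
$$
\prod_{t\le n_1}\{1-\beta X_{i,t}(\tau_t)\}\ge w_ke^{-n_1\beta\zeta_k}.
$$
The function $X_{i,t}$ is chosen before $\tau_t$ is read. The running products of the ratios $\{1-\beta X_{i,t}(\tau_t)\}/\{1-\beta\mathbb E_*X_{i,t}\}$ therefore form a positive martingale with mean one. By Markov's inequality, with probability at least $1-\delta/4$,
$$
\exp\Big(-\beta\sum_t\mathbb E_*X_{i,t}\Big)\ge\prod_t(1-\beta\mathbb E_*X_{i,t})\ge\frac\delta4\,w_ke^{-n_1\beta\zeta_k}.
$$
Let $m$ attain $L(\pi_m)=a$. Taking logarithms and using (3), we obtain
$$
\mathbb E_*G_{m,s}^{\bar\nu}\le B_ka+16\beta B_k^3a+2\eta_k+116\beta+\frac{\ln\{4/(\delta w_k)\}}{\beta n_1}.\tag{7}
$$

Since $M/\delta\ge4$, the last term is at most $7\beta$ for $k=0$, and at most $7\beta+2(J-k)\beta$ for $k\ge1$. Furthermore, $(J-k)\beta\le e^{-k}$, because $\beta\le e^{1-J}$ and $xe^{1-x}\le1$.

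### C.3 Choice of Level

Let $k_*=\min\{J,\,1+\lfloor\ln(1/a)\rfloor\}$, with $k_*=J$ if $a=0$. Then
$$
a\le e^{1-k_*},\qquad e^{-k_*}\le a+\beta,\qquad \Gamma(k_*)\le K_H(a)+\tfrac12.
$$
If $T\le\Gamma(k_*)+23$, level $0$ is present, and we apply (7) with $k=0$. Otherwise we use $k=k_*$. In both cases $B_k^3a\le(k_*/2+23)^3e^{1-k_*}\le C$.

In the first case, the right side of (7) is at most $Ta+C\beta$. In the second, it is at most
$$
\{\Gamma(k_*)+9\}a+14e^{-k_*}+C\beta\le\{\Gamma(k_*)+23\}a+C\beta.
$$
In either case the coefficient of $a$ is $\min\{T,\Gamma(k_*)+23\}\le\bar K$. Thus, with probability at least $1-\delta/2$,
$$
\mathbb E_*G_{m,s}^{\bar\nu}\le\bar Ka+C\beta,\qquad s=1,2.
$$
The remaining trajectories are independent of $\bar\nu$. Hoeffding's inequality and a union bound give $\mathbb E_*G_{\widehat m,2}^{\bar\nu}\le\mathbb E_*G_{m,2}^{\bar\nu}+4\beta$ with probability at least $1-\delta/2$. Both claims now follow from (2). ∎

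## D Proof of Theorem 2

We first construct two generator–environment pairs whose laws differ at only two trajectories. We then remove this difference by randomising the true pair, and finally use the first input to make the randomisation part of a fixed instance.

### D.1 Two Nearly Identical Processes

For now, the first input is constant and all later symbols lie in $\{-1,+1\}$. Set
$$
\gamma=1/\ell,\qquad u=(1-\gamma)a,\qquad \vartheta_1=2\operatorname{artanh}(2u),\qquad r=(\vartheta_1/\gamma)^{1/T}.
$$
Since $\ell\ge12$, we have $\vartheta_1\le5a<\gamma$, and so $r\in(0,1)$. For $j\in[T]$, define
$$
\vartheta_j=\vartheta_1r^{1-j}\le\gamma,\qquad p_j=u\coth(\vartheta_j/2),\qquad q_j^{\pm}=p_j\pm u,
$$
and put $\vartheta_0=0$. Then $1/2=p_1>\cdots>p_T>u$ and $q_j^+/q_j^-=e^{\vartheta_j}$.

For a sign $b$, define a candidate $\pi_b$ and an environment $\mu_b$ as follows.

- At step $1$, the candidate chooses the branch $s\in\{-1,+1\}$ with probability $q_1^{bs}$.
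- At a step $j\ge2$, the symbol $+1$ means *continue* and $-1$ means *stop*. If no stop has occurred, the party responsible for step $j$ continues with probability $q_j^{bs}/q_{j-1}^{bs}$.
- After a stop, both parties always output $-1$.

Write $Q_b=P_{\pi_b,\mu_b}$. Under $Q_b$, the probability of choosing branch $s$ and first stopping at step $j+1$ is $p_j-p_{j+1}$, which does not depend on $b$. The trajectory $\tau^s$ that follows branch $s$ and never stops has probability $p_T+bsu$.

On branch $s$, consider the log-ratio of the transition probabilities for $b=+$ and $b=-$. Choosing the branch or continuing at step $j$ contributes $s(\vartheta_j-\vartheta_{j-1})$. Stopping at step $j+1$ contributes $-s\vartheta_j$. Summing over the even steps shows that, for every trajectory,
$$
e^{-\gamma}\mu_+(\tau)\le\mu_-(\tau)\le e^\gamma\mu_+(\tau).\tag{8}
$$

For odd $j$, induction gives
$$
\sum_{i\le j,\ i\text{ odd}}(\vartheta_i-\vartheta_{i-1})=\frac{\vartheta_j+r\vartheta_1}{1+r}.
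$$
Consider a trajectory in the support of $Q_b$ that first stops at step $j+1$, or that never stops, in which case put $j=T$. Summing over the odd steps gives
$$
\Big|\ln\frac{\pi_+(\tau)}{\pi_-(\tau)}\Big|=\vartheta_j\,\frac{1+(-1)^{j+1}r^j}{1+r}\le\gamma.\tag{9}
$$
Since $\sinh x\le xe^x$ and $\coth x\ge1/x$ for $x>0$,
$$
p_j-p_{j+1}=\int_{\vartheta_j}^{\vartheta_{j+1}}\frac{u\,dx}{2\sinh^2(x/2)}\ge\frac{2ue^{-\gamma}(1-r)}{\vartheta_j},\qquad p_T\ge\frac{2u}{\vartheta_T}.\tag{10}
$$

Define
$$
d_b(\pi)=\mathrm{TV}(Q_b,P_{\pi,\mu_b})=\tfrac12\sum_\tau\mu_b(\tau)|\pi_b(\tau)-\pi(\tau)|,\qquad
\Gamma'=T\,\frac{1-r}{1+r}=\Gamma\big(\ln(\gamma/\vartheta_1)\big).
$$
We combine (9) and (10) with the bound $|e^x-1|\ge e^{-\gamma}|x|$ for $|x|\le\gamma$, and sum over both branches. This gives
$$
d_b(\pi_{-b})\ge2ue^{-2\gamma}\,\frac{1-r}{1+r}\sum_{j=1}^T\{1+(-1)^{j+1}r^j\}\ge2ue^{-2\gamma}\Gamma'.\tag{11}
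$$
By (8) and the triangle inequality, every generator $\pi$ then satisfies
$$
d_+(\pi)+d_-(\pi)\ge e^{-\gamma}d_+(\pi_-)\ge2ue^{-3\gamma}\Gamma'.\tag{12}
$$

### D.2 Making the Two Processes Indistinguishable

Let $c_j^\pm=\prod_{2\le i\le j,\ i\text{ even}}q_i^\pm/q_{i-1}^\pm$, and let $V$ be uniform on $[0,1]$. Define a deterministic environment $\omega_{b,V}$. On branch $s$, if no stop has occurred, it continues at the even step $j$ exactly when $V\le c_j^{bs}$. After a stop, it outputs $-1$. Then
$$
\mathbb E_V\,\omega_{b,V}(\tau)=\mu_b(\tau)\quad\text{for every }\tau.
$$

Put $\alpha=u/\pi_b(\tau^b)=c_T^+u/(p_T+u)$. We have $u/p_T\le\gamma/2$ and $c_T^+\le e^\gamma c_T^-$, so
$$
\alpha\le\gamma\min\{c_T^+,c_T^-\}.
$$
On the event $V\le\alpha$, the environment is therefore the one, denoted by $\omega_0$, that never initiates a stop. Moreover,
$$
\alpha\,\omega_0(\tau)\le\gamma\mu_b(\tau)\quad\text{for every }\tau.\tag{13}
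$$

If $V>\alpha$, let the true generator be $\pi_b$. If $V\le\alpha$, take the law $P_{\pi_b,\omega_0}$ and move all its mass at $\tau^b$ to $\tau^{-b}$. The resulting law is supported on trajectories compatible with the deterministic environment $\omega_0$. It is thus produced by some generator in $\omega_0$, which we take as the true generator.

Denote the true law by $P_{b,V}$. On average over $V$, we have moved mass $u$ from $\tau^b$ to $\tau^{-b}$. Consequently,
$$
\mathbb E_VP_{b,V}=(Q_++Q_-)/2\quad\text{for both signs }b.\tag{14}
$$

For a generator $\pi$ that does not depend on $V$, let
$$
\Lambda_b(\pi)=\mathbb E_V\,\mathrm{TV}(P_{b,V},P_{\pi,\omega_{b,V}}).
$$
Then $\Lambda_b(\pi_b)=u$. Also $d_b(\pi)=\mathbb E_V\mathrm{TV}(P_{\pi_b,\omega_{b,V}},P_{\pi,\omega_{b,V}})$, and by (13) the event $V\le\alpha$ contributes at most $\gamma d_b(\pi)$ to this expectation. Applying the triangle inequality on that event yields
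$$
\Lambda_b(\pi)\ge(1-\gamma)d_b(\pi)+\{u-\gamma d_b(\pi)\}=u+(1-2\gamma)d_b(\pi).
$$
Put $\Gamma''=(1-5\gamma)\Gamma'$. Inequalities (11) and (12) now give
$$
\frac{\Lambda_+(\pi)+\Lambda_-(\pi)}2\ge u(1+\Gamma''),\qquad \Lambda_b(\pi_{-b})\ge u(1+2\Gamma'').\tag{15}
$$

### D.3 Passing to a Fixed Instance

Now let the first input be uniform on a set of $N$ labels, which the two candidates ignore. Draw a uniform sign $b$ and independent uniform variables $V_1,\ldots,V_N$. After the first input $\xi$, use the true generator and environment associated with $(b,V_\xi)$.

Let $\pi^\xi$ denote the behaviour of a generator $\pi$ after the input $\xi$, and define $\bar\Lambda_b(\pi)=N^{-1}\sum_\xi\Lambda_b(\pi^\xi)$. The bounds (15) also hold for $\bar\Lambda_b$. The actual loss is
$$
L(\pi)=\frac1N\sum_\xi\mathrm{TV}\big(P_{b,V_\xi},P_{\pi^\xi,\omega_{b,V_\xi}}\big).
$$

Let $\widetilde\pi$ be the output of any procedure. Condition on $b$, the data and the procedure's randomness. The variables $V_\xi$ at the unobserved labels remain independent and uniform, and at most $n$ labels are observed. Hence
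$$
\mathbb E|L(\widetilde\pi)-\bar\Lambda_b(\widetilde\pi)|\le n/N+N^{-1/2},\qquad \mathbb E|L(\pi_b)-u|\le N^{-1/2}.\tag{16}
$$

With probability at least $1-n^2/N$, the observed labels are distinct. Conditionally on this event, (14) shows that $b$ is uniform and independent of the data, and hence of $\widetilde\pi$. By (15), with conditional probability at least $1/2$,
$$
\bar\Lambda_b(\widetilde\pi)\ge u(1+d\,\Gamma''),
$$
where $d=1$ for aggregation and $d=2$ for selection.

Choose $N$ sufficiently large, depending only on $a$ and $n$. By (16) and $u<a$, with probability at least $1/3$ we have both
$$
L(\pi_b)\le a\qquad\text{and}\qquad L(\widetilde\pi)\ge(1-\gamma)\,u\,(1+d\,\Gamma'').
$$
The same probability bound holds conditionally on some fixed value of $(b,V_1,\ldots,V_N)$. The first inequality does not involve the data, so this value defines an admissible instance.

Finally, the concavity of $\Gamma$ and the bound $\vartheta_1\le5a$ give
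$$
\Gamma'\ge\Gamma\big(\ell-\ln(5\ell)\big)\ge\{1-\ln(5\ell)/\ell\}K_H(a).
$$
The loss is therefore at least
$$
\{1-7\gamma-\ln(5\ell)/\ell\}\{1+dK_H(a)\}\,a\ge(1-\chi)\{1+dK_H(a)\}\,a.\qquad∎
$$

## E Proof of Theorem 3

The function $a\mapsto a\min\{T,K_H(a)+24\}$ is increasing, and $1+K_H(a)\asymp\min\{H,\ln(e/a)\}$. The upper bound on $R_d$ thus follows from Theorem 1 with $\delta=1/4$.

For $a\le e^{-25}$, we have $\chi\le1/2$, and Theorem 2 gives a lower bound of order $a\min\{H,\ln(e/a)\}$. Since $R_d$ is nondecreasing in $a$, this extends to all $a\le1$ with a smaller constant.

A lower bound of order $\min\{1,\sqrt{\ln M/n}\}$ is classical for ordinary distributions, even with no approximation error. It follows by applying Fano's inequality to a Varshamov–Gilbert family of perturbations of the uniform distribution, with the two-point method covering bounded $M$ (Tsybakov, 2009, Chapter 2). Such an instance embeds in any horizon by making all inputs and all later responses constant. Taking the larger of the two lower bounds proves the first assertion.

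For the second assertion, $R_d$ is nonincreasing in $n$, so its limit exists. For $\ell=\ln(1/a)\ge12$, Theorems 1 and 2 give
$$
1-\chi\le\frac{\lim_{n\to\infty}R_d(H,a,M,n)}{\{1+dK_H(a)\}\,a}\le\frac{\min\{T,K_H(a)+24\}}{K_H(a)}.
$$
If $T\le\sqrt\ell$, the right side is at most $1/\tanh(\sqrt\ell/2)$. If $T>\sqrt\ell$, then $K_H(a)\ge\sqrt\ell\tanh(\sqrt\ell/2)$, and the right side is at most $1+24/\{\sqrt\ell\tanh(\sqrt\ell/2)\}$. Both bounds tend to one, and $\chi\to0$, as $a\to0$. ∎
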